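\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{defin}[teo]{Definition}
\newtheorem{prop}[teo]{Proposition}

\title{Deterministic maxmin division among many players takes $1/\eps$ maxsum rounds, up to logarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A referee approximates the maxmin value of a completely divisible good by proposing weighted maxsum partitions and hearing the $n$ resulting utilities. For an additive precision $4/n\le\eps\le1/4$, we show that every deterministic referee needs at least $\ln(\eps n/2)/(3\eps)$ rounds in the worst case. We then construct one who needs only $O(\eps^{-1}\ln(1/\eps)\ln^{3/2}n)$ rounds, with no limit on the computation between them. The exponent of $1/\eps$ is thus one, against two in the general subgradient bounds. If the players also disclose their preferences on the pieces they receive, the optimal number of rounds is $(1+o(1))\eps^{-1}\ln n$ as $\eps\to0$ with $\ln(1/\eps)=o(\ln n)$.
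\end{abstract}

\section{Introduction}

Agreeing on a criterion of fairness does not tell us how to meet it. A parent who cuts a cake so as to please the least satisfied child seldom knows the children's tastes, and has to find them out by trying some divisions and listening to the reactions. When tastes are nonatomic probability measures, Dubins and Spanier \cite{ds61} proved that such a maxmin division exists. Elton et al.\ \cite{ehk86} and Legut \cite{l88} bounded its value by means of one partition that maximizes the sum of the utilities. Dall'Aglio \cite{d01} expressed the value as the minimum of a convex function of weights attached to the players.

Dall'Aglio and Di Luca \cite{dd11} turned these ideas into a procedure. In each round a referee announces weights, the cake is divided so as to maximize the weighted sum of the utilities, and every player reports one number, the value of her piece. The weights are then corrected by a subgradient step. In \cite{dd13} the same authors improved the bounds by combining several rounds. The efficiency of the procedure is left open at the end of \cite{dd11}. Here we ask how few rounds \emph{any} deterministic referee can manage with when the players are many.

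General methods give two upper bounds for a precision $\eps$. The multiplicative form of the subgradient method takes $O(\eps^{-2}\ln n)$ rounds \cite{ny83,ahk12}, and the centre of gravity method takes $O(n\ln(1/\eps))$ (see \cite{b15}). We know of no better published guarantee for this problem. Rates of the same two kinds appear in markets where only aggregate demand is observed (Ji et al.\ \cite{jmt17}, Paes Leme and Wong \cite{pw15}). Moreover, Klein and Young \cite{ky15} showed that, for general packing and covering problems with many constraints, methods of Dantzig--Wolfe type cannot avoid the factor $\eps^{-2}$. Rates close to $1/\eps$ are known for related problems when the data themselves can be read, as in Sherman \cite{s17} and in the matching algorithms of Ahn and Guha \cite{ag15} and Assadi \cite{a24}. Our referee has no such access.

It turns out that the right exponent for cakes is nevertheless one. If $Q(n,\eps)$ is the least number of rounds with which a deterministic referee can always reach precision $\eps$, we prove that
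\begin{equation}\label{main}
\frac{\ln(\eps n/2)}{3\eps}\;\le\;Q(n,\eps)\;\le\;O\!\left(\frac{\ln(1/\eps)\,\ln^{3/2}n}{\eps}\right)
\qquad\text{for }\frac4n\le\eps\le\frac14 .
\end{equation}
For $\eps=n^{-1/2}$, say, both general bounds are of order $n\ln n$, while $Q(n,\eps)$ is $\sqrt n$ up to logarithmic factors. The lower bound holds under all the regularity assumptions of \cite{dd11}. It also holds if the players disclose their preferences on the pieces they receive, and in that case we determine the leading constant for $\eps\to0$, $\eps=n^{-o(1)}$. The upper bound requires only complete divisibility. It counts rounds, and the referee we construct is not computationally efficient.

Several ideas are borrowed. The lower bound is a resisting oracle argument in the sense of \cite{ny83}, on nested sets that recall the triangular instance of Karp et al.\ \cite{kvv90}. Our referees act on a prediction of the next answer, as in optimistic mirror descent \cite{rs13}. Charging wrong predictions to the improvement of a learned model is also a theme of Karmarkar et al.\ \cite{kos25}, and absorbing a mixed term in two regularizers is familiar from \cite{s17}. The doubling of weights is used as in \cite{a24}, and the coefficients \eqref{weights} were suggested by the harmonic invariant in the cup game of Dietz and Sleator \cite{ds87}.

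Section 2 sets up the model. Section 3 gives the lower bound and shows that it is asymptotically attained under disclosure. Section 4 constructs the referee for the upper bound in \eqref{main}, and ends with an example on which the recursion of \cite{dd11} is much slower. Section 5 contains final remarks.

\section{The model and the number of rounds}

The good is a Borel set $C$ in a Euclidean space. The players $N=\{1,\ldots,n\}$, $n\ge2$, have probability measures $\mu_1,\ldots,\mu_n$ on $C$, with densities $f_1,\ldots,f_n$ with respect to a common finite measure $\mu$. We use the assumptions of \cite{dd11}, in the following equivalent form:
\begin{description}
\item{a)} \emph{complete divisibility (CD):} every $\mu_i$ is nonatomic;
\item{b)} \emph{mutual absolute continuity (MAC):} the $\mu_i$ have the same null sets;
\item{c)} \emph{relative disagreement (RD):} for $i\ne j$, the measures $\mu_i$ and $\mu_j$ are not proportional on any set to which both give positive value.
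\end{description}
We always assume (CD), and we call an instance \emph{regular} if it also satisfies (MAC) and (RD).

The \emph{partition range} $\mathcal P$ consists of the vectors $(\mu_1(B_1),\ldots,\mu_n(B_n))$, where $(B_1,\ldots,B_n)$ is a measurable partition of $C$. For finite nonatomic measures it is compact and convex \cite{ds61}. The maxmin value and the support function of $\mathcal P$ are
\[
v=\max_{x\in\mathcal P}\min_{i\in N}x_i,\qquad
g(a)=\max_{x\in\mathcal P}\langle a,x\rangle=\int_C\max_{i\in N}a_if_i\,d\mu\quad(a\in\R^n).
\]
In particular $g(a)\ge v\|a\|_1$ for $a\ge0$. Given $\alpha$ in the unit simplex, a \emph{maxsum partition} $B^\alpha$ gives each point to a player who maximizes $\alpha_if_i$ there. Its \emph{partition value vector} (PVV) $u=(\mu_i(B_i^\alpha))_{i\in N}$ satisfies
\begin{equation}\label{pvv}
g(\alpha)=\langle u,\alpha\rangle,\qquad g(a)\ge\langle u,a\rangle\quad\text{for all }a\in\R^n .
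\end{equation}

\begin{defin}
A \emph{referee} is a deterministic rule that knows $C$ and $n$. In each \emph{round} it chooses $\alpha$ from the previous answers and receives the PVV of a maxsum partition $B^\alpha$, with ties broken arbitrarily. At the end it returns bounds $lb\le v\le ub$. We let $Q(n,\eps)$ be the least $T\ge1$ such that some referee achieves $ub-lb\le\eps$ within $T$ rounds on every instance.

Under \emph{disclosure}, each answer also contains $B^\alpha$ and the restriction of each $\mu_i$ to $B_i^\alpha$. The corresponding number of rounds is $Q^+(n,\eps)\le Q(n,\eps)$.
\end{defin}

The referee may draw any valid inference from the answers, and is not confined to the bounds of \cite{dd11,dd13}.

\section{A lower bound for the number of rounds}

We arrange the preferences in generations, each of which screens all the later ones. In every round the unknown players with the largest weights turn out to form the next generation, and the other unknown players receive nothing.

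\begin{teo}\label{lower}
Let $0<\eps<p<1$ and let $T\ge1$ be an integer with $(1-p)^Tn\ge2/(p-\eps)$. For every referee, even under disclosure, there are two regular instances that give the same answers in the first $T$ rounds and whose maxmin values differ by more than $\eps$. Hence
\begin{equation}\label{lowerp}
Q^+(n,\eps)\ge\frac{\ln\big((p-\eps)n/2\big)}{-\ln(1-p)},
\end{equation}
and $Q^+(n,\eps)\ge\ln(\eps n/2)/(3\eps)$ for $\eps\le1/4$.
\end{teo}

\begin{proof}
Put $n_1=n$, $m_t=\lceil pn_t\rceil$ and $n_{t+1}=n_t-m_t$, until $0$ is reached. The $m_t$ are nonincreasing and sum to $n$. Since $n_{t+1}+1/p\ge(1-p)(n_t+1/p)$,
\[
n_{T+1}\ge(1-p)^Tn-\frac1p>\frac1{p-\eps}.
\]
In particular $m_T\ge2$. Let $C_t=[0,m_t)\times[0,1)$ and $C=C_1$. Cut $C_t$ into $m_t$ horizontal strips of area one, which form \emph{generation} $t$.

We consider two lists of $n$ sets. Both begin with the strips of generations $1,\ldots,T$, in the same order. The first continues with all the other strips, and the second with $n_{T+1}$ copies of the square $[0,1)^2$.

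Suppose for the moment that the densities are the indicators of the sets in a list. The slabs $[pn_{t+1},pn_t)\times[0,1)\subseteq C_t$ are disjoint, and slab $t$ meets each strip of generation $t$ in area $p$. So the first list has value at least $p$. The second has value at most $1/n_{T+1}<p-\eps$.

We now perturb these densities. A strip of generation $t\le T$ gets \emph{rank} $t$, and every other set gets rank $T+1$. Let $A$ be the $j$-th set of a list, $r$ its rank, and $Z=C_{\min(r,T)}$. Then $A\subset Z$, and $Z\setminus A$ has area at least one. For small $\zeta>0$, let $h$ equal $1-r\zeta$ on $A$ and $\zeta^2/r$ on $C\setminus Z$. On $Z\setminus A$ let $h$ be the constant that makes its integral one; this constant lies in $(0,r\zeta]$. We replace the indicator of $A$ by
\[
h(x,y)\,\big(1+j\zeta^3(x-\lfloor x\rfloor-\tfrac12)\big).
\]
This is a positive probability density, because $h$ is constant on each segment $[l,l+1)\times\{y\}$ with $l$ an integer. On such a segment the ratio of two densities of a list is strictly monotone. Thus (CD), (MAC) and (RD) hold. As $\zeta\to0$ the densities converge in $L^1$ to the indicators, so for small $\zeta$ the two values still differ by more than $\eps$.

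For small $\zeta$ we also have the following screening property:
\begin{quote}
for $t\le T$ and at every point of $C$, some density of rank $t$ is strictly larger than all the densities of rank $r>t$ in either list.
\end{quote}
Indeed, on $C_t$ the largest step function $h$ of rank $t$ equals $1-t\zeta$, while those of rank $r$ are at most $1-r\zeta$. Outside $C_t$ the values are $\zeta^2/t$ and $\zeta^2/r$. In both cases the ratio is at least $1+\zeta$, and the remaining factors are $1+O(\zeta^3)$.

It remains to assign the densities to the players. In round $t\le T$, after seeing $\alpha$, give the densities of rank $t$ to the $m_t$ unassigned players with the largest weights. Let $i$ be a player who is still unassigned. Whatever density she gets later, $\alpha_if_i$ is nowhere maximal. If $\alpha_i>0$ this follows from screening, and if $\alpha_i=0$ from the positivity of all densities. So the maxsum partition, with ties going to the least index, and the whole answer are determined by the assignments already made. After $T$ rounds we may complete the assignment from either list.

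This proves the first claim, and \eqref{lowerp} follows. For the last claim take $p=2\eps$ and use $-\ln(1-2\eps)\le3\eps$.
\end{proof}

Under disclosure this construction cannot be improved asymptotically. The reason is that the total value a player can reveal for the first time is at most one.

\begin{prop}\label{disclosure}
For every $\lambda>1$,
\[
Q^+(n,\eps)\le\Big\lceil\frac\lambda\eps\ln\frac{\lambda n}{\lambda-1}\Big\rceil .
\]
Consequently $Q^+(n,\eps)=(1+o(1))\,\eps^{-1}\ln n$ as $\eps\to0$ with $\ln(1/\eps)=o(\ln n)$.
\end{prop}

\begin{proof}
Let $D_i^t$ be the union of the pieces of player $i$ in the first $t$ rounds, and let $\rho_i^t=\mu_i(D_i^t)$. The referee knows the partition range $\mathcal P_t$ of the measures $\mu_i(\,\cdot\cap D_i^t)$; here $\mathcal P_0=\{0\}$. Set $X^0=0$. In round $t$ choose $x^t\in\mathcal P_{t-1}$ to minimize
\[
\sum_{i\in N}(\lambda-\rho_i^{t-1})\,e^{-(X_i^{t-1}+x_i)/\lambda},
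\]
and put $X^t=X^{t-1}+x^t$. Let $Z_t$ be the minimum. The referee announces the terms of the minimal sum, divided by $Z_t$, as the weights $\alpha^t$. By first order optimality, $x^t$ maximizes $\langle\alpha^t,\cdot\rangle$ on $\mathcal P_{t-1}$. If $u^t$ is the PVV and $r^t=\rho^t-\rho^{t-1}$, then $u^t-r^t\in\mathcal P_{t-1}$. Hence $g(\alpha^t)\le\langle\alpha^t,x^t+r^t\rangle$.

Let $\Psi_t=\sum_i(\lambda-\rho_i^t)e^{-X_i^t/\lambda}$. By Jensen's inequality and $1-y\le e^{-y}$,
\begin{align*}
\Psi_{t-1}&=Z_t\sum_i\alpha_i^te^{x_i^t/\lambda}\ge Z_te^{\langle\alpha^t,x^t\rangle/\lambda},\\
\Psi_t&=Z_t\sum_i\alpha_i^t\Big(1-\frac{r_i^t}{\lambda-\rho_i^{t-1}}\Big)\le Z_te^{-\langle\alpha^t,r^t\rangle/\lambda}.
\end{align*}
So $\Psi_t\le\Psi_{t-1}e^{-g(\alpha^t)/\lambda}$. Since $\Psi_0=\lambda n$ and $\Psi_T\ge(\lambda-1)e^{-X_i^T/\lambda}$ for each $i$,
\[
\min_i\frac{X_i^T}{T}\ge\min_{t\le T}g(\alpha^t)-\frac\lambda T\ln\frac{\lambda n}{\lambda-1}.
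\]
Every $x^t$ is dominated by a point of $\mathcal P$, so the left side is at most $v$. Also $v\le\min_tg(\alpha^t)$, and the first claim follows. For the second, take $\lambda=1+1/\ln n$ here and $p=\lambda\eps$ in \eqref{lowerp}.
\end{proof}

\section{A nearly optimal method without disclosure}

We return to a referee who hears only the PVVs. Fix a target $c\in[0,1]$ and a tolerance $0<\xi\le1/3$. We design a test which, whenever $v\ge c$, produces PVVs whose average is at least $c-\xi$ in every coordinate.

There are two obstacles. The answers do not say which players compete for which parts of the cake. And a contested part may go entirely to one player, so that the PVV jumps under a small change of the weights. The referee will choose the weights together with a model of the preferences, by minimizing one potential. An entropy term in the potential deals with the first obstacle. A term made of the maxsum values of sampled sets of players deals with the second.

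We use the constants
\begin{gather*}
k=\lceil2/\xi\rceil,\qquad W=1+9\ln k,\qquad \eta=\frac{\xi}{80},\qquad \tau=\frac{\eta}{n^2W},\qquad \kappa=\frac{\tau}{8n^2},\\
\delta=\Big\lceil\frac{6n}{\kappa\eta}\Big\rceil^{-1},\qquad L=1+\ln\frac{n^2}{\delta},\qquad b=4\sqrt L,\qquad K=32\,bW .
\end{gather*}
Here $\eta,\tau,\kappa,\delta$ only control smoothing and rounding errors, and $L=O(\ln(n/\xi))$. The letter $S$ always denotes a nonempty subset of $N$. We give it the coefficient
\begin{equation}\label{weights}
w_S=\one\{S=N\}+9\int_{1/k}^1\theta^{|S|}(1-\theta)^{n-|S|}\,\frac{d\theta}{\theta^2}.
\end{equation}
The product $\theta^{|S|}(1-\theta)^{n-|S|}$ is the probability of drawing $S$ when each player is selected independently with probability $\theta$. Hence $\sum_{S\ni i}w_S=W$ for every $i$, and $\sum_Sw_S\le nW$. Moreover, if $i\notin A\subset N$ and $1\le|A|<k$, then
\begin{equation}\label{select}
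\sum_{S\ni i,\ |S\cap A|=1}w_S\ge9\int_{1/k}^1|A|(1-\theta)^{|A|-1}d\theta=9\Big(1-\frac1k\Big)^{|A|}>\frac9e>3 .
\end{equation}

\begin{defin}
A \emph{model} is a probability distribution $\nu$ of a vector $z\in\{0,\delta,2\delta,\ldots,n\}^n$ such that $\E_\nu z_i\le1$ for all $i$. For $a\in\R^n$ we write $g_\nu^S(a)=\E_\nu\max_{i\in S}a_iz_i$ and $g_\nu=g_\nu^N$. The model \emph{reaches the target} if
\begin{equation}\label{reach}
g_\nu(a)\ge c\|a\|_1-\delta\|a\|_\infty\quad\text{for all }a\ge0 .
\end{equation}
It \emph{fits} the pair $(\alpha,u)$ if
\begin{equation}\label{fit}
g_\nu(\alpha)\le\langle u,\alpha\rangle,\qquad g_\nu(a)\ge\langle u,a\rangle-\delta\|a\|_\infty\quad\text{for all }a\in\R^n .
\end{equation}
\end{defin}

Both conditions define compact convex sets of models. Take $\mu$ to be $\sum_i\mu_i$ normalized to a probability measure, so that $0\le f_i\le n$. Let $\nu^*$ be the distribution under $\mu$ of $(f_1,\ldots,f_n)$ rounded down to multiples of $\delta$. By \eqref{pvv}, the model $\nu^*$ fits every true answer. It reaches the target if $v\ge c$.

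The referee will use unnormalized weights in a box $[0,\beta]=\prod_i[0,\beta_i]$, with \emph{ceilings} $\beta_i>0$.

\begin{defin}
For $s>0$, let $\nu_{S,s}$ be the distribution under $\nu$ of the truncated vector $(z_i\one\{2\beta_iz_i>s\})_{i\in S}$. With $H$ denoting Shannon entropy in natural units, put
\[
E_\beta(\nu)=\sum_Sw_S\int_0^\infty H(\nu_{S,s})\,ds,\qquad
R_\nu(a)=\sum_Sw_S\,\E_\nu\,\tau\ln\sum_{i\in S}e^{a_iz_i/\tau}.
\]
\end{defin}

The function $R_\nu$ is smooth and convex, with partial derivatives in $[0,W]$. Since $\tau nW\ln n\le\eta$,
\begin{equation}\label{smooth}
0\le R_\nu(a)-\sum_Sw_S\,g^S_\nu(a)\le\eta .
\end{equation}
The function $E_\beta$ is continuous and concave. We first show that it is small.

\begin{prop}\label{entropy}
Every model satisfies $0\le E_\beta(\nu)\le2WL\sum_i\beta_i$. Replacing one ceiling $\beta_i$ by $2\beta_i$ increases $E_\beta(\nu)$ by at most $4WL\beta_i$.
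\end{prop}

\begin{proof}
Let $p(s)=\nu\{z_i>s\}$. Since $z_i$ has at most $n/\delta$ nonzero values,
\[
H(z_i\one\{z_i>s\})\le p(s)\ln\frac n\delta+p(s)\ln\frac e{p(s)}\le p(s)\ln\frac{n^2}\delta+\frac1n .
\]
The left side vanishes for $s\ge n$, and $\int_0^\infty p(s)\,ds\le1$. So its integral over $s>0$ is at most $L$. After rescaling, the entropy of $z_i\one\{2\beta_iz_i>s\}$ has integral at most $2\beta_iL$. Subadditivity of entropy gives the first claim.

Doubling $\beta_i$ affects only the sets $S\ni i$. The new truncated vector is a function of the old one and of $z_i\one\{4\beta_iz_i>s\}$, so subadditivity gives the second claim as well.
\end{proof}

In the next two propositions $\alpha,\alpha'\in[0,\beta]$ have positive coordinates, and $d=\alpha'-\alpha$. The first bounds the interaction between a change of weights and a change of model. For models $\nu,\nu'$ define, with $0/0=0$,
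\[
I_S=\int_0^\infty\sum_y\frac{\big(\nu'_{S,s}(y)-\nu_{S,s}(y)\big)^2}{\nu'_{S,s}(y)+\nu_{S,s}(y)}\,ds,\qquad
J_S=\sum_{i\in S}\frac{d_i^2}{M_i},
\]
where $M_i=\max(\alpha_i,\alpha_i')$ and $y$ runs over the truncated vectors.

\begin{prop}\label{mixed}
The function $h_S(\theta)=g^S_{\nu'}(\alpha+\theta d)-g^S_\nu(\alpha+\theta d)$ is Lipschitz on $[-1,1]$ with constant $\ell_S=I_S/b+bJ_S$.
\end{prop}

\begin{proof}
Fix $\theta\in[-1,1]$ and let $\gamma=\alpha+\theta d$, so that $\gamma\le2\beta$. For $i\in S$, let $G_i$ be the event that $i$ is the least index maximizing $\gamma_jz_j$ over $j\in S$, and put
\[
x_i=\E_{\nu'}(z_i\one_{G_i})-\E_\nu(z_i\one_{G_i})\in[-1,1].
\]
The function $h_S$ is continuous and piecewise linear, and $h_S'(\theta)=\sum_{i\in S}x_id_i$ for all but finitely many $\theta$.

Suppose $\gamma_i>0$ and let $G_{i,s}=G_i\cap\{\gamma_iz_i>s\}$. Then
\[
\gamma_ix_i=\int_0^\infty(\nu'-\nu)(G_{i,s})\,ds,\qquad\int_0^\infty(\nu'+\nu)(G_{i,s})\,ds\le2\gamma_i .
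\]
A coordinate erased by the truncation at level $s$ has $\gamma_jz_j\le s$ both before and after erasure. So $G_{i,s}$ depends only on the truncated vector. Let $I_{S,i}$ be the part of $I_S$ that comes from the pairs $(s,y)$ with $y\in G_{i,s}$. The Cauchy--Schwarz inequality gives $(\gamma_ix_i)^2\le2\gamma_iI_{S,i}$. The events $G_i$ are disjoint, and therefore
\begin{equation}\label{cs}
\sum_{i\in S:\ \gamma_i>0}\gamma_ix_i^2\le2I_S .
\end{equation}

If $|d_i|\le M_i/4$, then $\gamma_i\ge M_i-2|d_i|\ge M_i/2$, and
\[
|x_id_i|\le\frac{\gamma_ix_i^2}{2b}+\frac{bd_i^2}{2\gamma_i}\le\frac{\gamma_ix_i^2}{2b}+\frac{bd_i^2}{M_i}.
\]
Otherwise $|x_id_i|\le|d_i|\le4d_i^2/M_i\le bd_i^2/M_i$. Summing over $i$ and using \eqref{cs}, we get $|h_S'(\theta)|\le\ell_S$.
\end{proof}

The second proposition handles the jumps of the PVV. Consider the error made when $g_\nu$ is extrapolated linearly from $\alpha$ to $\alpha'$, with the slope taken just behind $\alpha$:
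\[
q_\nu=g_\nu(\alpha')-g_\nu(\alpha)-\frac{g_\nu(\alpha)-g_\nu(\alpha-\kappa d)}{\kappa}.
\]
The convexity of $R_\nu$ pays for almost all of this error.

\begin{prop}\label{kink}
If $\beta_i\le2n$ for all $i$, then every model $\nu$ satisfies
\[
R_\nu(\alpha')-R_\nu(\alpha)-\langle\nabla R_\nu(\alpha),d\rangle\ge q_\nu-\frac{\|\alpha'\|_1}{k}-\eta .
\]
\end{prop}

\begin{proof}
The left side and $q_\nu$ are both expectations over $z$. Fix $z$, and write $y_j=\alpha_jz_j$ and $y'_j=\alpha'_jz_j$. Let $i$ maximize $y_j-\kappa(y_j'-y_j)$ over $j\in N$. Since $\max_jy_j\ge y_i$, the contribution of $z$ to $q_\nu$ is at most $\max_jy'_j-y'_i$.

Let $\pi^S$ be the probability vector on $S$ proportional to $e^{y_j/\tau}$. We have
\[
\tau\ln\sum_{j\in S}e^{y_j/\tau}=\sum_{j\in S}\pi^S_jy_j+\tau H(\pi^S),\qquad
\tau\ln\sum_{j\in S}e^{y'_j/\tau}\ge\max_{j\in S}y'_j .
\]
Since $\tau\sum_Sw_SH(\pi^S)\le\eta$, the contribution of $z$ to the left side is at least $Y-\eta$, where
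\begin{align*}
Y&=\sum_Sw_S\Big(\max_{j\in S}y'_j-\sum_{j\in S}\pi^S_jy'_j\Big)\\
&=\int_0^\infty\sum_Sw_S\big(\one\{S\cap A_s\ne\emptyset\}-\pi^S(S\cap A_s)\big)\,ds
\end{align*}
and $A_s=\{j:y'_j>s\}$. All the terms under the integral are nonnegative.

As $|y'_j-y_j|\le2n^2$, the choice of $i$ gives $y_j-y_i\le4\kappa n^2=\tau/2$ for every $j$. So, if $S$ contains $i$ and $j\ne i$, then $\pi^S_j\le2\pi^S_i$ and hence $\pi_j^S\le2/3$.

Now let $y_i'\le s<\max_jy_j'$, so that $A_s$ is nonempty and does not contain $i$. Each $S\ni i$ with $|S\cap A_s|=1$ contributes at least $w_S/3$ to the integrand. By \eqref{select}, the integrand is at least $1$ unless $|A_s|\ge k$. The levels $s$ with $|A_s|\ge k$ have measure at most $\sum_jy'_j/k$. Therefore
\[
Y\ge\max_jy'_j-y'_i-\frac1k\sum_jy'_j .
\]
We conclude by taking expectations, since $\E_\nu\sum_jy'_j\le\|\alpha'\|_1$.
\end{proof}

We can now define the potential. A \emph{state} consists of accounts $\sigma\in\R^n$, ceilings $\beta$, and a nonempty compact convex set $\V$ of models that reach the target. Put
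\begin{gather*}
F(a,\nu)=\langle\sigma,a\rangle+6bW\sum_{i\in N}a_i\ln\frac{a_i}{\beta_i}+R_\nu(a)-\frac6b\,E_\beta(\nu),\\
\Phi(\sigma,\beta,\V)=\min\{F(a,\nu):a\in[0,\beta],\ \nu\in\V\},
\end{gather*}
with $0\ln0=0$. The function $F$ is continuous, and convex in each of its two arguments separately. Every minimizer has positive weights, because $x\ln x$ has slope $-\infty$ at $0$. Taking $a=0$ in \eqref{smooth} shows that, in every state,
\begin{equation}\label{cap}
\Phi\le\eta .
\end{equation}
The main step is that a round hardly lowers $\Phi$.

\begin{prop}\label{round}
Suppose that $\beta_i\le2n$ for all $i$. Let $(\alpha,\nu)$ attain $\Phi(\sigma,\beta,\V)$, and let $u$ be a PVV for $\alpha/\|\alpha\|_1$. Put $\sigma_i'=\sigma_i+u_i-c+1/k$, and let $\V'$ be the set of models in $\V$ that fit $(\alpha,u)$. If $\V'\ne\emptyset$, then
\[
\Phi(\sigma',\beta,\V')\ge\Phi(\sigma,\beta,\V)-4\eta .
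\]
\end{prop}

\begin{proof}
Let $(\alpha',\nu')$ attain the new minimum, and keep the letter $F$ for the old function. We must prove that
\begin{equation}\label{goal}
F(\alpha',\nu')-F(\alpha,\nu)\ge\Big(c-\frac1k\Big)\|\alpha'\|_1-\langle u,\alpha'\rangle-4\eta .
\end{equation}

First we change only the model. The midpoint $\bar\nu$ of $\nu$ and $\nu'$ belongs to $\V$, so $F(\alpha,\bar\nu)\ge F(\alpha,\nu)$. For distributions $P,P'$, the inequality $(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2$ on $[-1,1]$ gives
\[
2H\Big(\frac{P+P'}2\Big)-H(P)-H(P')\ge\frac12\sum_y\frac{(P'(y)-P(y))^2}{P'(y)+P(y)}.
\]
Since $R_\nu$ is linear in $\nu$, we obtain
\begin{equation}\label{one}
F(\alpha,\nu')-F(\alpha,\nu)\ge F(\alpha,\nu')+F(\alpha,\nu)-2F(\alpha,\bar\nu)\ge\frac3b\sum_Sw_SI_S .
\end{equation}

Next we change only the weights. The derivative of $F(\cdot,\nu)$ at $\alpha$ in the direction $d$ is nonnegative. Between $\alpha_i$ and $\alpha_i'$, the second derivative of $x\ln x$ is at least $1/M_i$. Using $WJ_N=\sum_Sw_SJ_S$ and Proposition \ref{kink}, we get
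\begin{equation}\label{two}
F(\alpha',\nu)-F(\alpha,\nu)\ge3b\sum_Sw_SJ_S+q_\nu-\frac{\|\alpha'\|_1}k-\eta .
\end{equation}

Only the term $R$ depends on both arguments. By \eqref{smooth} and Proposition \ref{mixed},
\begin{multline}\label{three}
F(\alpha',\nu')-F(\alpha',\nu)-F(\alpha,\nu')+F(\alpha,\nu)\\
\ge\sum_Sw_S\big(h_S(1)-h_S(0)\big)-2\eta\ge-\sum_Sw_S\ell_S-2\eta .
\end{multline}
The same proposition, together with $w_N\ge1$, gives
\[
q_{\nu'}-q_\nu=h_N(1)-h_N(0)-\frac{h_N(0)-h_N(-\kappa)}\kappa\le2\ell_N\le2\sum_Sw_S\ell_S .
\]
The two sums in \eqref{one} and \eqref{two} add up to $3\sum_Sw_S\ell_S$. Adding \eqref{one}, \eqref{two} and \eqref{three} therefore yields
\[
F(\alpha',\nu')-F(\alpha,\nu)\ge q_{\nu'}-\frac{\|\alpha'\|_1}k-3\eta .
\]

Finally, $\nu'$ satisfies \eqref{reach} and \eqref{fit}. Hence
\begin{gather*}
g_{\nu'}(\alpha')\ge c\|\alpha'\|_1-2n\delta,\qquad g_{\nu'}(\alpha)\le\langle u,\alpha\rangle,\\
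g_{\nu'}(\alpha-\kappa d)\ge\langle u,\alpha-\kappa d\rangle-4n\delta .
\end{gather*}
Since $6n\delta/\kappa\le\eta$, these inequalities give $q_{\nu'}\ge c\|\alpha'\|_1-\langle u,\alpha'\rangle-\eta$, and \eqref{goal} follows.
\end{proof}

When a player has fallen far behind the target, we clear her account and double her ceiling. This raises the potential.

\begin{prop}\label{double}
If $\sigma_i\le-K$, then replacing $(\sigma_i,\beta_i)$ by $(0,2\beta_i)$ increases $\Phi$ by at least $K\beta_i/2$.
\end{prop}

\begin{proof}
Let $(\alpha',\nu)$ attain the new minimum, and let $\alpha$ be $\alpha'$ with its $i$-th coordinate replaced by $\beta_i$. Then $(\alpha,\nu)$ is admissible for the old minimum.

In the first two terms of $F$, coordinate $i$ contributes $\sigma_i\beta_i\le-K\beta_i$ to the old function at $\alpha$, and at least $-12bW\beta_i/e$ to the new function at $\alpha'$. Next, $R_\nu(\alpha')\ge R_\nu(\alpha)-W\beta_i$. By Proposition \ref{entropy}, the last term of $F$ decreases by at most $24WL\beta_i/b=\frac32bW\beta_i$. So $\Phi$ increases by at least $(K-8bW)\beta_i\ge K\beta_i/2$.
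\end{proof}

\subsection{The algorithm}

The test is initialized as in Table \ref{init}. It repeats the step in Table \ref{step} for
\[
T=\big\lceil2(K+1)\log_2(4n)/\xi\big\rceil
\]
rounds, and it stops and fails if $\V$ is ever empty. It \emph{succeeds} if it is completed and the average of its $T$ PVVs is at least $c-\xi$ in every coordinate.

\begin{table}[ht]
\caption{Elements of the test.}\label{init}
\centering
\begin{tabular}{cll}
\toprule
Element & Description & Initialization\\
\midrule
$\sigma$ & accounts & $\sigma_i=0$, $i\in N$\\
$\beta$ & ceilings & $\beta_i=1$, $i\in N$\\
$\V$ & admissible models & all models that reach the target\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[ht]
\caption{One round of the test.}\label{step}
\centering
\begin{tabular}{lp{0.7\columnwidth}}
\toprule
Operation & Computation\\
\midrule
choose $\alpha$ & minimize $F$ on $[0,\beta]\times\V$, selecting $(\alpha,\nu)$ by any fixed rule\\
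ask & obtain a PVV $u$ for $\alpha/\|\alpha\|_1$\\
update $\V$ & keep the models that fit $(\alpha,u)$\\
update $\sigma$ & add $u_i-c+1/k$ to each $\sigma_i$\\
update $\beta$ & for each $i$ with $\sigma_i\le-K$, set $\sigma_i=0$ and double $\beta_i$\\
\bottomrule
\end{tabular}
\end{table}

\begin{prop}\label{test}
If $v\ge c$, the test succeeds.
\end{prop}

\begin{proof}
The set $\V$ always contains $\nu^*$, so the test is completed. By Proposition \ref{entropy}, the initial potential is at least $-6bWn/e-12WLn/b\ge-nK/4$.

We claim that $\sum_i\beta_i\le2n$ throughout. Suppose this holds at the start of rounds $1,\ldots,t$. By \eqref{cap} and Propositions \ref{round} and \ref{double}, at the end of round $t$ we have
\[
\eta\ge\Phi\ge-\frac{nK}4-4\eta t+\frac K2\Big(\sum_i\beta_i-n\Big).
\]
Since $\log_2(4n)\le3n/2$, we have $T+1\le5nK/\xi$. Hence
\[
\sum_i\beta_i-n\le\frac n2+\frac{8\eta(T+1)}K\le n,
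\]
which proves the claim.

So each ceiling is doubled at most $\log_2(2n)$ times. An account exceeds $-K-1$ when it is cleared, and it exceeds $-K$ at the end. Therefore, for every $i$,
\[
\sum_{t=1}^T\Big(c-\frac1k-u_i^t\Big)\le(K+1)\log_2(4n)\le\frac{\xi T}2 .
\]
As $1/k\le\xi/2$, the test succeeds.
\end{proof}

\begin{teo}\label{upper}
Let $1/n\le\eps\le1/4$. There is a deterministic referee who, on every instance satisfying (CD), returns bounds $lb\le v\le ub$ with $ub-lb\le\eps$ after
\[
O\big(\eps^{-1}\ln(1/\eps)\ln^{3/2}n\big)
\]
rounds without disclosure. The implied constant is absolute. The referee also identifies a set of rounds whose average PVV is at least $v-\eps$ in every coordinate.
\end{teo}

\begin{proof}
Start from $lb=0$ and $ub=1$. While $ub-lb>\eps$, run the test with $\xi=(ub-lb)/3$ and $c=lb+2\xi$. If it succeeds, set $lb=c-\xi$; this is valid because the average PVV belongs to $\mathcal P$. If it fails, set $ub=c$; this is valid by Proposition \ref{test}.

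A test takes $O\big(\xi^{-1}\ln(1/\xi)\ln n\sqrt{\ln(n/\xi)}\big)$ rounds. The successive tolerances decrease by the factor $2/3$ and all exceed $\eps/3$. Summing gives the stated bound. For the last claim take the rounds of the last successful test. If no test succeeds, then $v\le\eps$ and any round will do.
\end{proof}

Theorems \ref{lower} and \ref{upper} together prove \eqref{main}. A uniform lottery over the selected partitions gives every player an expected utility of at least $v-\eps$. By convexity of $\mathcal P$, an ordinary partition with the same utilities exists.

\subsection{An example with many players}

The recursion of \cite{dd11} starts from equal weights and sets $\alpha_i^{t+1}=\alpha_i^t-s_t(u_i^t-\bar u^t)$. Here $\bar u^t$ is the mean of the coordinates of $u^t$, and the steps $s_t>0$ must keep all weights positive. The following instance, which satisfies (CD) but is not regular, shows how slow this can be.

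Let $n=2m+3$, $m\ge1$, and group the players into $m$ pairs and one triple. Each group has its own unit interval, on which the measures of its members are uniform. Ties go to the least index. Then $v=1/3$. For positive weights, every PVV has one coordinate equal to $1$ in each group and zeros elsewhere, so $\bar u^t=(m+1)/n<1/2$.

Summing the positivity conditions over the $m+1$ winners gives $s_t<2/(m+1)$. The total weight $\omega_t$ of the triple therefore grows by $s_t(3\bar u^t-1)<1/(m+1)\le3/n$ in each step, and $\omega_t\le3(t+1)/n$. It follows that
\[
g(\alpha^t)\ge\frac{1-\omega_t}2+\frac{\omega_t}3\ge v+\frac1{12}\qquad\text{whenever }t+1\le\frac n6 .
\]
Whatever the steps, the upper bound $g(\alpha^t)$ is thus off by at least $1/12$ during the first $\lfloor n/6\rfloor$ rounds. In the same number of rounds, the referee of Theorem \ref{upper} reaches precision $O(n^{-1}\ln^{5/2}n)$ on every instance.

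\section{Concluding remarks}

For $4/n\le\eps\le1/4$, the interactive procedure of \cite{dd11} can be brought down to about $1/\eps$ rounds, and no deterministic rule for the weights does substantially better. In this range, a complete description of each player's preferences on her piece saves at most a polylogarithmic factor over the single number she reports.

The proof of Theorem \ref{upper} uses the normalization only through $\mu_i(C)\le1$. It therefore applies also to the coalitional problem of \cite{dd11} with cardinality weights, with $n$ the number of coalitions.

We leave two questions open.
\begin{itemize}
\item For $\eps\ge n^{-1/2}$ and large $n$, the two sides of \eqref{main} differ by a factor of order $\ln(1/\eps)\sqrt{\ln n}$. We do not know whether $O(\eps^{-1}\ln n)$ rounds suffice without disclosure, nor whether a randomized referee who may err can beat the lower bound.
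\item The referee of Section 4 minimizes over distributions on an exponentially large grid. It would be useful to reach the same number of rounds with a polynomial amount of computation.
\end{itemize}

\end{document}
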